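\documentclass[reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{stmaryrd}
\usepackage{mathtools}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=black,citecolor=black,urlcolor=black}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bB}{\mathcal{B}}
\newcommand{\bC}{\mathcal{C}}
\newcommand{\bD}{\mathcal{D}}
\newcommand{\bN}{\mathcal{N}}
\newcommand{\bZ}{\mathcal{Z}}
\newcommand{\supp}{\Vdash}
\newcommand{\ext}{\sqsupseteq}
\newcommand{\enc}[1]{\llbracket#1\rrbracket}
\newcommand{\val}[1]{\lVert#1\rVert}
\newcommand{\code}[1]{\ulcorner#1\urcorner}
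\newcommand{\cand}{\mathbin{\&}}
\newcommand{\con}[1]{\mathsf{#1}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\SOL}{\mathbf{NJ}^{2}}
\newcommand{\ent}{\operatorname{ent}}

\title[Semantics for Impredicative Second-order Logic]{Base-extension Semantics for\\ Impredicative Second-order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Base-extension semantics defines a support relation by recursion on formulae,
starting from derivability in bases of atomic rules. Impredicative quantifiers
appear to defeat the recursion, and quantification over atoms alone does not
validate comprehension. We give a base-extension semantics that is sound and
complete for second-order intuitionistic predicate logic with full
comprehension. The bases are the finite logic programs built by implication,
conjunction and universal quantification from atoms that are first-order terms.
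The connectives have Sandqvist's clauses. A second-order quantifier ranges over
the predicates obtained from the atomic ones by iterating explicit definition
$\alpha$ times. For every ordinal $\alpha$, each valid sentence is provable. The
converse holds exactly when $\alpha\geq\beta_0$, the closure ordinal of ramified
analysis. In the extensions of one fixed program, support is proof-search. This
cannot be had in all bases: with these bases and the same first-order clauses,
any treatment of the second-order quantifiers that validates the logic makes
support in a certain finite base non-hyperarithmetical. The metatheory is
classical set theory.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A proof-theoretic semantics explains atomic sentences by rules of inference, and
compound sentences by way of simpler ones. The second requirement is
substantial; for Dummett~\cite{Dummett} it is what keeps a theory of meaning from
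circularity. Sandqvist's \emph{base-extension semantics}~\cite{Sandqvist} meets
it for intuitionistic propositional logic. One starts from a \emph{base} $\bB$ of
rules for atoms and defines \emph{support}, $\supp_{\bB}\varphi$, by recursion on
$\varphi$. The formulae supported in all bases turn out to be the provable ones.
This paper proves a corresponding theorem for second-order logic with full
comprehension.

The obstacle is impredicativity. One would like to say that $\forall X\varphi$ is
supported when its instances are. But $\forall X\varphi$ may itself be
substituted for $X$, so the recursion does not terminate.

There are two familiar responses. The first lets $X$ range over arbitrary
semantic values, in the manner of Girard's candidates~\cite{Girard}, which
Prawitz~\cite{Prawitz71} adapted to proof-theoretic validity. For support, these
values would be given by arbitrary suitably closed sets of bases. This has the
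usual drawback of full models: Dedekind's definition singles out the standard
numbers, and G\"odel's theorem excludes completeness.

The second response lets $X$ range over atoms, as in the atomic polymorphism of
Ferreira and Ferreira~\cite{FF}. Gheorghiu~\cite{SiS} has shown how well this
quantifier suits base-extension semantics. He takes bases to be finite logic
programs with a quantifier over atoms, and proves that support in a base is
proof-search in the program. He asks whether the rest of the framework,
higher-order logic included, can be read in the same way. He also identifies the
difficulty~\cite[Remark~4.5]{SiS}. From the program
\[
\forall u\,(u\supset q),
\]
which lets one infer $q$ from any atom, the goal $(a\supset a)\supset q$ cannot be
derived. What holds of a fresh atom need not hold of a formula, and so the atomic
quantifier does not validate comprehension.

We take a course between the two. At stage $0$, predicate variables range over
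atomic predicates. Every formula then has a meaning and may be used to
\emph{define} a predicate. At stage $1$, the variables range over these defined
predicates as well. Every formula then has a new meaning and defines a further
predicate. We continue in this way through the ordinals, obtaining a support
relation $\supp^{\alpha}$ for each $\alpha$. Every clause refers only to
sentences already explained. The rules of a base are never altered, and bases are
not required to satisfy any form of comprehension.

Our bases are finite programs as in~\cite{SiS}, with two differences: atoms are
first-order terms, and disjunctive goals are omitted. Write $\vdash\varphi$ for
provability in second-order intuitionistic predicate logic with full
comprehension. The main result, Theorem~\ref{thm:main}, is that the equivalence
\[
\supp^{\alpha}_{\bB}\varphi\ \text{ for every base }\bB
\qquad\text{iff}\qquad
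\vdash\varphi
\]
holds for all sentences $\varphi$ of that logic precisely when
$\alpha\geq\beta_0$. Here $\beta_0$ is the countable ordinal at which the
ramified analytical hierarchy stops growing. From that stage on, support no
longer depends on $\alpha$.

The proof has three parts. A reflection argument shows that the definitions made
at stage $\beta_0$ add nothing, in any base; this is soundness. In one finite
base $\bN$, the definitions made at stage $0$ already add nothing, so the whole
hierarchy collapses there to derivability; this gives completeness. In another
finite base $\bZ$, the hierarchy is that of ramified analysis; this shows that no
stage before $\beta_0$ is sound.

The two bases also answer Gheorghiu's question for second-order logic over this
class of programs. In every extension of $\bN$, support is proof-search
(Theorem~\ref{thm:search}). In $\bZ$ it is not, and a different clause for the
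quantifier would not help. Any support relation on these bases that keeps the
first-order clauses and validates the logic is non-hyperarithmetical in $\bZ$
(Theorem~\ref{thm:nogo}).

Several ideas are borrowed. The stages are Russell's orders, continued into the
transfinite. That reducibility can then be proved is G\"odel's
observation~\cite{Godel}, and the hierarchy over the natural numbers was studied
by Kleene~\cite{Kleene59}, by Gandy, and by Boyd, Hensel and Putnam~\cite{BHP}.
Proving completeness with a base that simulates the logic is Sandqvist's method.
The new point is that the two fit together: iteration supplies comprehension in
the bases that lack it, and leaves the simulating base undisturbed.

The closest work in base-extension semantics, besides~\cite{SiS} and its
sequel~\cite{Operational}, is Gheorghiu's treatment of first-order
logic~\cite{FOL} and a preprint of Gheorghiu and Pym~\cite{GP}. The latter
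originally proposed a substitutional reading of second-order quantifiers; its
current version concerns first-order logic. Altenkirch and Coquand~\cite{AC} and
Terui~\cite{Terui} interpret parameter-free fragments of second-order logic in
related algebras built from derivability. We know of no earlier base-extension
semantics shown to be complete while supporting unrestricted comprehension in
every base.

\subsection*{Organisation}

Section~\ref{sec:programs} fixes the bases. Section~\ref{sec:bes} defines the
stages and support at a stage. Section~\ref{sec:main} states and proves the main
theorem. Section~\ref{sec:local} treats support in a fixed base.
Section~\ref{sec:discussion} considers what the results do and do not justify.

\section{Atomic Systems and Clausal Programs}
\label{sec:programs}

Fix countably infinite sets of constants and of variables. \emph{Terms} are
generated from these by one binary operation, written $t\cdot s$. One of the
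constants is called $\nil$. For $n\geq0$ we abbreviate
\[
[s_1,\dots,s_n]\coloneqq s_1\cdot(\cdots(s_n\cdot\nil)\cdots),
\qquad
t(s_1,\dots,s_n)\coloneqq t\cdot[s_1,\dots,s_n].
\]
An \emph{atom} is a closed term. As in the language HiLog~\cite{HiLog}, a term
may be asserted, applied to arguments, or used as an argument. No constant has a
meaning until a base gives it one.

\begin{definition}[Clauses and bases]
\emph{Clauses} are generated by
\[
F\;::=\;t\;\mid\;F\supset F\;\mid\;F\cand F\;\mid\;\forall u\,F ,
\]
where $t$ is a term and $u$ a variable. A \emph{base} is a finite set of closed
clauses, and $\bC\ext\bB$ means $\bC\supseteq\bB$. We write $\bB\vdash_O F$ if
$F$ is derivable from $\bB$ in intuitionistic first-order logic without equality.
Here a term $t$ standing as a clause is read as $\mathrm{holds}(t)$, for a fixed
unary predicate.
\end{definition}

Clauses are first-order hereditary Harrop formulae that can serve both in
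programs and as goals. By the theorem of Miller et al.~\cite{MNPS} on uniform
proofs, $\bB\vdash_O F$ holds just when goal-directed search for $F$ from $\bB$
can succeed. We write $F\equiv G$ for $(F\supset G)\cand(G\supset F)$.

An \emph{upset} is a set of bases closed under extension. For upsets $U,V$ and a
closed clause $F$, put
\begin{align*}
U\Rightarrow V&\coloneqq\{\bB:\text{every }\bC\ext\bB\text{ that lies in }U\text{ lies in }V\},\\
\val{F}&\coloneqq\{\bB:\bB\vdash_O F\}.
\end{align*}
Both are upsets. The next lemma is the core of the argument of~\cite{SiS}.

\begin{lemma}
\label{lem:clauses}
For closed clauses, with $t$ ranging over closed terms,
\[
\val{F\cand G}=\val F\cap\val G,\qquad
\val{F\supset G}=\val F\Rightarrow\val G,\qquad
\val{\forall u\,F}=\bigcap_t\val{F[t/u]}.
\]
\end{lemma}

\begin{proof}
The first equation is immediate. In the others, the inclusions from left to right
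are the elimination rules. If $\bB\in\val F\Rightarrow\val G$, then
$\bB\cup\{F\}\vdash_O G$, so $\bB\vdash_O F\supset G$. If $\bB\vdash_O F[t/u]$ for
every $t$, take for $t$ a constant that occurs in neither $\bB$ nor $F$, and
generalise.
\end{proof}

\section{Base-extension Semantics}
\label{sec:bes}

Let $K$ be a set of predicate constants, each with an arity $n\geq0$.
\emph{Formulae over $K$} are built from $P(\vec s)$ and $X(\vec s)$, where
$P\in K$ and $X$ is a predicate variable. The logical signs are
$\bot,\land,\lor,\to$ and the quantifiers $\forall,\exists$ over individual
variables and over predicate variables of every arity. Each $s_i$ is an
individual variable or a \emph{name}. The names are the closed terms, which the
object language treats as unanalysed. A \emph{sentence} is a formula without free
variables.

An \emph{atomic predicate} is a closed term together with an arity. It is a
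\emph{letter} if the term is a constant. A formula is \emph{pure} if all its
predicate constants are letters. The pure formulae thus form an ordinary
relational second-order language, with infinitely many names and infinitely many
letters of each arity.

The logic $\SOL$ is many-sorted intuitionistic logic in this language, together
with the universal closures of the comprehension axioms
\[
\exists X\,\forall\vec x\,(X(\vec x)\leftrightarrow\varphi),
\]
where $\varphi$ is any pure formula in which $X$ is not free. Equivalently,
predicate quantifiers may be instantiated at arbitrary abstracts
$\lambda\vec x.\varphi$~\cite{Prawitz65}. We write $\Gamma\vdash\varphi$ for
derivability in $\SOL$.

\subsection*{Stages}

\begin{definition}[Defined predicates]
Let $K_0$ be the set of atomic predicates. Let $K_{\alpha+1}$ consist of
$K_\alpha$ and a new $n$-ary predicate constant
\[
\delta^{\alpha}x_1\dots x_n.\varphi
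\]
for each formula $\varphi$ over $K_\alpha$ whose free variables are among the
distinct individual variables $x_1,\dots,x_n$. At limit ordinals take unions.
\end{definition}

\begin{figure}[t]
\hrule
\vspace{1mm}
\begin{align*}
&\supp^\alpha_\bB t(\vec s)&&\text{iff}\quad\bB\vdash_O t(\vec s)\tag{At}\\
&\supp^\alpha_\bB(\delta^\gamma\vec x.\varphi)(\vec s)&&\text{iff}\quad\supp^\gamma_\bB\varphi[\vec s/\vec x]\tag{Def}\\
&\supp^\alpha_\bB\varphi\land\psi&&\text{iff}\quad\supp^\alpha_\bB\varphi\text{ and }\supp^\alpha_\bB\psi\tag{$\land$}\\
&\supp^\alpha_\bB\varphi\to\psi&&\text{iff}\quad\text{for every }\bC\ext\bB,\text{ if }\supp^\alpha_\bC\varphi\text{ then }\supp^\alpha_\bC\psi\tag{$\to$}\\
&\supp^\alpha_\bB\forall x\,\varphi&&\text{iff}\quad\supp^\alpha_\bB\varphi[t/x]\text{ for every name }t\tag{$\forall_1$}\\
&\supp^\alpha_\bB\forall X\varphi&&\text{iff}\quad\supp^\alpha_\bB\varphi[P/X]\text{ for every }P\in K_\alpha\tag{$\forall_2$}\\
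&\supp^\alpha_\bB\vartheta&&\text{iff}\quad\text{for every }\bC\ext\bB\text{ and atom }A,\text{ if }\chi\supp^\alpha_\bC A\notag\\
&&&\qquad\text{for every case }\chi\text{ of }\vartheta,\text{ then }\bC\vdash_O A\tag{Elim}
\end{align*}
\hrule
\caption{Support at stage $\alpha$. In (Elim), $\vartheta$ is $\bot$, a
disjunction or an existential sentence. Substitutions respect arity.}
\label{fig:support}
\end{figure}

\begin{definition}[Support]
For sentences over $K_\alpha$, the relation $\supp^\alpha_\bB\varphi$ is defined
in Figure~\ref{fig:support}. The \emph{cases} of $\varphi\lor\psi$ are $\varphi$
and $\psi$. Those of $\exists x\,\varphi$ are the $\varphi[t/x]$ with $t$ a name,
and those of $\exists X\varphi$ are the $\varphi[P/X]$ with $P\in K_\alpha$. The
sentence $\bot$ has none. The notation $\chi\supp^\alpha_\bC A$ means that
$\bD\vdash_O A$ whenever $\bD\ext\bC$ and $\supp^\alpha_\bD\chi$. A sentence is
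\emph{valid at $\alpha$} if it is supported at $\alpha$ in every base.
\end{definition}

The definition is by recursion on $\alpha$ and then on the number of logical
signs, a predicate constant counting as having none. In (Def) we have
$\gamma<\alpha$. For $\bot$ and $\lor$, (Elim) gives Sandqvist's clauses. Observe
that support for $P(\vec s)$ is the same at every stage at which $P$ is
available. We write $\val\varphi_\alpha$ for $\{\bB:\ \supp^\alpha_\bB\varphi\}$.

\begin{example}
Let $q$ be a pure atomic sentence and $\bB=\{\forall u\,(u\supset q)\}$. This base
derives no atom, since it is true when $\mathrm{holds}$ is empty. For nullary
$X$, it supports $\forall X(X\to q)$ at stage $0$. So the theorem
$\forall X(X\to q)\to q$ is not valid at $0$. At stage $1$ the predicate defined
by $\bot\to\bot$ is available, and $\bB$ ceases to support $\forall X(X\to q)$.
Thus support is not monotone in the stage.
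\end{example}

For an upset $U$, put
\[
j(U)\coloneqq\bigcap_{A\text{ an atom}}\bigl((U\Rightarrow\val A)\Rightarrow\val A\bigr).
\]
The following algebraic view of Sandqvist's clauses is known; compare Pym, Ritter
and Robinson~\cite{PRR}.

\begin{lemma}
\label{lem:heyting}
Each $\val\varphi_\alpha$ is an upset fixed by $j$. Every sentence provable
without comprehension is valid at every stage.
\end{lemma}

\begin{proof}
The upsets form a complete Heyting algebra with implication $\Rightarrow$. Each
map $U\mapsto(U\Rightarrow V)\Rightarrow V$ is a nucleus on it, and hence so is
the intersection $j$ of such maps. The fixed points of $j$ therefore form a
complete Heyting algebra $\Omega$, with meets $\bigcap_iU_i$, implication
$\Rightarrow$, and joins $j(\bigcup_iU_i)$. It contains each $\val A$.

Since $(\bigcup_iU_i)\Rightarrow V=\bigcap_i(U_i\Rightarrow V)$, clause (Elim)
says that $\val\vartheta_\alpha=j(\bigcup_\chi\val\chi_\alpha)$. So
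$\val{-}_\alpha$ is the valuation of an $\Omega$-valued many-sorted structure
whose domains are the names and the members of $K_\alpha$. Intuitionistic logic
is sound for such structures.
\end{proof}

\subsection*{Closed stages}

Two predicate constants $P,Q$ of the same arity \emph{agree over} $\bB$ if, for
all names $\vec s$, the sentences $P(\vec s)$ and $Q(\vec s)$ are supported in the
same extensions of $\bB$. The stage $\alpha$ is \emph{closed over} $\bB$ if every
member of $K_{\alpha+1}$ agrees over $\bB$ with a member of $K_\alpha$.

\begin{lemma}[Stability]
\label{lem:stable}
Let $\alpha$ be closed over $\bB$. Let $\gamma\geq\alpha$ and $\bC\ext\bB$.
\begin{enumerate}
\item[(i)] Every member of $K_\gamma$ agrees over $\bB$ with a member of $K_\alpha$.
\item[(ii)] For sentences $\varphi$ over $K_\alpha$,
$\supp^\gamma_\bC\varphi$ iff $\supp^\alpha_\bC\varphi$.
\item[(iii)] If $\varphi$ is a pure sentence and $\vdash\varphi$, then
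$\supp^\gamma_\bC\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (i) and (ii) by induction on $\gamma$. Statement (i) is trivial at
$\alpha$ and passes to limits. Suppose it holds at $\gamma$. Say that a formula
$\varphi'$ over $K_\alpha$ \emph{matches} a formula $\varphi$ over $K_\gamma$ if
they differ only in predicate constants, and corresponding constants agree over
$\bB$.

For matching sentences, $\val\varphi_\gamma$ and $\val{\varphi'}_\alpha$ contain
the same extensions of $\bB$. This follows by induction on the number of logical
signs. Each clause, applied at a base, refers only to extensions of that base.
For a predicate quantifier, each instance on either side is matched by an
instance on the other, by (i) and $K_\alpha\subseteq K_\gamma$. This proves (ii)
at $\gamma$. It also shows that $\delta^\gamma\vec x.\varphi$ agrees over $\bB$
with $\delta^\alpha\vec x.\varphi'$, and hence with a member of $K_\alpha$. So (i)
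holds at $\gamma+1$.

For (iii) we may take $\gamma=\alpha$, by (ii). Let
$\exists X\forall\vec x\,(X(\vec x)\leftrightarrow\psi)$ be a closed instance of
comprehension over $K_\alpha$. Choose $P\in K_\alpha$ agreeing over $\bB$ with
$\delta^\alpha\vec x.\psi$. By (Def), $\bC$ supports
$\forall\vec x\,(P(\vec x)\leftrightarrow\psi)$, and therefore the instance. By
($\forall_1$) and ($\forall_2$), it supports the universal closure of every
comprehension axiom. Lemma~\ref{lem:heyting} now gives (iii).
\end{proof}

\section{The Main Theorem}
\label{sec:main}

The \emph{ramified analytical hierarchy} begins with the set $\mathsf A_0$ of
arithmetical relations on $\omega$. The set $\mathsf A_{\alpha+1}$ consists of the
relations definable by second-order formulae whose predicate quantifiers and
predicate parameters range over $\mathsf A_\alpha$. Unions are taken at limits.
The least $\alpha$ with $\mathsf A_{\alpha+1}=\mathsf A_\alpha$ is called
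$\beta_0$. We use one classical fact about it.

\begin{proposition}[\cite{BHP,Boolos,MS}]
\label{prop:beta}
The ordinal $\beta_0$ is countable, and the constructible level $L_{\beta_0}$ is a
model of Zermelo--Fraenkel set theory without the power set axiom.
\end{proposition}

\begin{theorem}
\label{thm:main}
Let $\alpha$ be an ordinal.
\begin{enumerate}
\item[(i)] Every pure sentence valid at $\alpha$ is provable in $\SOL$.
\item[(ii)] The sentences provable in $\SOL$ are all valid at $\alpha$ if and only
if $\alpha\geq\beta_0$.
\item[(iii)] If $\alpha\geq\beta_0$, then $\supp^\alpha_\bB\varphi$ iff
$\supp^{\beta_0}_\bB\varphi$, for every base $\bB$ and pure sentence $\varphi$.
\end{enumerate}
\end{theorem}

We take soundness, completeness and the lower bound in turn, and assemble the
proof at the end of the section.

\subsection*{The hierarchy closes}

Some stage is closed over every base, because there is only a set of functions
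from tuples of names to upsets. Reflection gives the exact bound.

\begin{proposition}[Reducibility]
\label{prop:reduce}
The stage $\beta_0$ is closed over every base.
\end{proposition}

\begin{proof}
Terms and bases are coded by hereditarily finite sets, and $\vdash_O$ is
recursively enumerable. The recursion defining $K_\gamma$ and $\supp^\gamma$ needs
separation and replacement but no power sets. Its clauses quantify only over
terms, bases and members of $K_\gamma$. By Proposition~\ref{prop:beta} it can be
carried out in $L_{\beta_0}$, and it yields there the true $K_\gamma$ and
$\supp^\gamma$ for $\gamma<\beta_0$. Thus $K_{\beta_0}$ is a definable class of
$L_{\beta_0}$. By induction on a fixed formula $\psi$, so is the relation
$\supp^{\beta_0}_\bB\psi[\vec P/\vec X,\vec s/\vec x]$ between $\bB$, $\vec P$ and
$\vec s$.

Let $\delta^{\beta_0}\vec x.\varphi$ be given. The finitely many predicate
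constants of $\varphi$ lie in some $K_{\gamma_0}$ with $\gamma_0<\beta_0$. For
$\gamma_0\leq\gamma<\beta_0$, call a sentence \emph{$\gamma$-relevant} if it comes
from a subformula of $\varphi$ by substituting names and members of $K_\gamma$ for
the free variables. Let $\gamma'$ be the least ordinal above $\gamma$ such that
the following hold for all bases $\bB$ and atoms $A$.
\begin{itemize}
\item If $\forall X\psi$ is $\gamma$-relevant and $\supp^{\beta_0}_\bB\psi[P/X]$
fails for some $P\in K_{\beta_0}$, then it fails for some $P\in K_{\gamma'}$.
\item If $\exists X\psi$ is $\gamma$-relevant and $\psi[P/X]\supp^{\beta_0}_\bB A$
fails for some $P\in K_{\beta_0}$, then it fails for some $P\in K_{\gamma'}$.
\end{itemize}
These requirements are indexed by a set of $L_{\beta_0}$. They are definable
there, because $\varphi$ has finitely many subformulae. By replacement,
$\gamma'<\beta_0$. Put $\gamma_{n+1}=\gamma_n'$ and $\lambda=\sup_n\gamma_n$. By
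replacement again, $\lambda<\beta_0$.

We claim that $\val\chi_\lambda=\val\chi_{\beta_0}$ for every $\lambda$-relevant
$\chi$. The proof is by induction on $\chi$, and only predicate quantifiers need
attention. The sentence $\chi$ is $\gamma_n$-relevant for some $n$. If it is
$\forall X\psi$, the first requirement says that
$\bigcap_P\val{\psi[P/X]}_{\beta_0}$ is unchanged when $P$ is restricted to
$K_\lambda$. If it is $\exists X\psi$, the second says the same of
$\bigcap_P(\val{\psi[P/X]}_{\beta_0}\Rightarrow\val A)$, for each $A$. In either
case the induction hypothesis gives the claim.

Hence $\delta^{\beta_0}\vec x.\varphi$ agrees over every base with
$\delta^\lambda\vec x.\varphi$, which belongs to $K_{\beta_0}$.
\end{proof}

\subsection*{A base in which the hierarchy collapses}

Sandqvist's simulating base has an atom for each subformula of a given formula.
We need an atomic predicate for every formula, and we may use only finitely many
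clauses. We therefore write an interpreter. The device goes back to Kleene's
finite axiomatisations~\cite{Kleene52}, and it resembles first-order presentations
of higher-order logic~\cite{DHK}.

\begin{figure}[t]
\hrule
\vspace{1mm}
\begin{align*}
\con{clo}(\con{imp}(c,d),e)\cdot l&\;\equiv\;\bigl(\con{clo}(c,e)\cdot l\supset\con{clo}(d,e)\cdot l\bigr)\tag{N1}\\
\con{clo}(\con{all}(c),e)\cdot l&\;\equiv\;\forall x\;\con{clo}(c,e)\cdot(x\cdot l)\tag{N2}\\
\con{clo}(\con{All}(c),e)\cdot l&\;\equiv\;\forall u\;\con{clo}(c,u\cdot e)\cdot l\tag{N3}\\
\con{clo}(\con{next}(c),u\cdot e)\cdot l&\;\equiv\;\con{clo}(c,e)\cdot l\tag{N4}\\
\con{clo}(\con{call}(s),u\cdot e)\cdot l&\;\equiv\;\con{run}(s,u,l,\nil)\cdot l\tag{N5}\\
\con{run}(\con{skip}(s),u,x\cdot k,m)\cdot l&\;\equiv\;\con{run}(s,u,k,m)\cdot l\tag{N6}\\
\con{run}(\con{take}(s),u,x\cdot k,m)\cdot l&\;\equiv\;\con{run}(s,u,l,x\cdot m)\cdot l\tag{N7}\\
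\con{run}(\nil,u,k,m)\cdot l&\;\equiv\;u\cdot m\tag{N8}\\
\con{fix}(u,x)\cdot l&\;\equiv\;u\cdot(x\cdot l)\tag{N9}\\
\con{const}(u)\cdot l&\;\equiv\;u\tag{N10}
\end{align*}
\hrule
\caption{The base $\bN$. Sans-serif words are distinct constants. Italic letters
are variables, and each clause is universally closed.}
\label{fig:N}
\end{figure}

The base $\bN$ is given in Figure~\ref{fig:N}. In $\con{clo}(c,e)\cdot l$, think
of $c$ as the code of a formula, $e$ as a list of predicates, and $l$ as a list of
individuals. Clauses (N5)--(N8) assemble an argument list $m$ from $l$, using a
cursor $k$.

Call a formula \emph{simple} if it contains no names or predicate constants and
its only logical signs are $\to$ and $\forall$. Let $\psi$ be simple, with free
variables among the lists $\vec X=X_0,X_1,\dots$ and $\vec x=x_0,x_1,\dots$. Its
\emph{code} relative to these lists is given by
\begin{gather*}
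\code{\psi\to\chi}=\con{imp}(\code\psi,\code\chi),\qquad
\code{\forall y\,\psi}=\con{all}(\code\psi),\qquad
\code{\forall Y\psi}=\con{All}(\code\psi),\\
\code{X_h(x_{i_1},\dots,x_{i_k})}=
\con{next}^h\,\con{call}\;\con{skip}^{i_k}\,\con{take}\cdots\con{skip}^{i_1}\,\con{take}\;\nil .
\end{gather*}
Under a quantifier, the bound variable is taken to be new and is put at the front
of the appropriate list. In the last line, each constant is applied to everything
on its right, and exponents denote repetition.

\begin{lemma}[Flattening]
\label{lem:flat}
Let $\psi$ be simple, let $\vec t$ and $\vec s$ be closed terms, and let
$\bB\ext\bN$. Then
\[
\supp^0_\bB\psi[\vec t/\vec X,\vec s/\vec x]
\qquad\text{iff}\qquad
\bB\vdash_O\con{clo}(\code\psi,[\vec t\,])\cdot[\vec s\,].
\]
\end{lemma}

\begin{proof}
By induction on $\psi$, for all $\bB$, $\vec t$ and $\vec s$ at once.

\medskip
\noindent\textbf{Case $X_h(x_{i_1},\dots,x_{i_k})$.} Clauses (N4) and (N5) select
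$t_h$. Each block $\con{skip}^i\,\con{take}$ then puts $s_i$ at the front of the
argument list and resets the cursor, by (N6) and (N7). By (N8), the atom on the
right is therefore equivalent in $\bN$ to $t_h(s_{i_1},\dots,s_{i_k})$. Clause
(At) applies.

\medskip
\noindent\textbf{Case $\psi_1\to\psi_2$.} Let $A_1,A_2$ be the atoms that the
induction hypothesis supplies. The left side says that
$\bB\in\val{A_1}\Rightarrow\val{A_2}$. By Lemma~\ref{lem:clauses} this means
$\bB\vdash_O A_1\supset A_2$, and (N1) applies.

\medskip
\noindent\textbf{Cases $\forall y\,\chi$ and $\forall Y\chi$.} By the induction
hypothesis, the left side says that for every closed term $r$ the base derives,
respectively,
\[
\con{clo}(\code\chi,[\vec t\,])\cdot[r,\vec s\,]
\qquad\text{or}\qquad
\con{clo}(\code\chi,[r,\vec t\,])\cdot[\vec s\,].
\]
Apply Lemma~\ref{lem:clauses} with (N2) or (N3).
\end{proof}

The other logical signs are removed by the Russell--Prawitz translation
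$\varphi^\circ$. It fixes atomic formulae and commutes with $\to$ and $\forall$.
With $Z$ a new nullary variable and $\xi$ a variable of either kind, it sets
\begin{align*}
\bot^\circ&=\forall Z\,Z,&
(\varphi\lor\psi)^\circ&=\forall Z\,((\varphi^\circ\to Z)\to(\psi^\circ\to Z)\to Z),\\
(\exists\xi\,\varphi)^\circ&=\forall Z\,(\forall\xi\,(\varphi^\circ\to Z)\to Z),&
(\varphi\land\psi)^\circ&=\forall Z\,((\varphi^\circ\to\psi^\circ\to Z)\to Z).
\end{align*}
For pure $\varphi$ we have
$\vdash\varphi\leftrightarrow\varphi^\circ$~\cite{Prawitz65}.

\begin{lemma}[Collapse]
\label{lem:collapse}
If $\varphi$ is a sentence over $K_0$ and $\bB\ext\bN$, then $\supp^0_\bB\varphi$
iff $\supp^0_\bB\varphi^\circ$. Moreover, stage $0$ is closed over $\bN$.
\end{lemma}

\begin{proof}
At stage $0$, every instance of $Z$ is an atom. By (N10), every atom $A$ is
equivalent in $\bN$ to the instance $\con{const}(A)\cdot\nil$. On extensions of
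$\bN$, therefore, the quantifier $\forall Z$ does the work of the intersection
over atoms in the definition of $j$. The translations of $\bot$, $\lor$ and
$\exists$ thus reproduce (Elim). That of $\land$ gives
$j(\val\varphi_0\cap\val\psi_0)$, which is $\val{\varphi\land\psi}_0$ by
Lemma~\ref{lem:heyting}. The first assertion follows by induction on $\varphi$.

Now let $\delta^0\vec x.\varphi$ be given. Write $\varphi^\circ$ as
$\psi[\vec t/\vec X,a_1/y_1,\dots,a_k/y_k]$ with $\psi$ simple, and code $\psi$
relative to $\vec X$ and $y_1,\dots,y_k,\vec x$. Put
$w_0=\con{clo}(\code\psi,[\vec t\,])$ and $w_i=\con{fix}(w_{i-1},a_i)$. By (N9),
\[
\bN\vdash_O w_k(\vec s)\equiv w_0\cdot[a_1,\dots,a_k,\vec s\,].
\]
By Lemma~\ref{lem:flat} and the first assertion, the atomic predicate $w_k$ agrees
with $\delta^0\vec x.\varphi$ over $\bN$.
\end{proof}

It remains to show that $\bN$ does not derive too much. This needs care, since its
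variables range over all terms, including malformed codes and terms applied to
themselves. What makes it safe is that an entry of a list of individuals is never
used as a predicate or a code.

\begin{lemma}[Faithfulness]
\label{lem:faithful}
If $\varphi$ is a pure sentence and $\supp^0_\bN\varphi$, then $\vdash\varphi$.
\end{lemma}

\begin{proof}
We read every atom as a pure sentence, in such a way that $\bN$ is correct.

An \emph{operator} $\sigma$ is a sequence of abstracts
$\lambda x_1\dots x_n.\psi_n$ with $\psi_n$ pure, one for each $n\geq0$. For a
sequence $\vec l$ of $n$ names and individual variables, $\sigma(\vec l\,)$ is
$\psi_n[\vec l/\vec x]$. A sequence $\mathbf Y$ of predicate variables, one of
each arity, counts as an operator. Define pure formulae by recursion on the first
argument, which is a closed term:
\begin{align*}
E(\con{imp}(c,d);\vec\sigma;\vec l\,)&=E(c;\vec\sigma;\vec l\,)\to E(d;\vec\sigma;\vec l\,),\\
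E(\con{all}(c);\vec\sigma;\vec l\,)&=\forall y\,E(c;\vec\sigma;y,\vec l\,),\\
E(\con{All}(c);\vec\sigma;\vec l\,)&=\forall\mathbf Y\,E(c;\mathbf Y,\vec\sigma;\vec l\,),\\
E(\con{next}(c);\tau,\vec\sigma;\vec l\,)&=E(c;\vec\sigma;\vec l\,),\\
E(\con{call}(s);\tau,\vec\sigma;\vec l\,)&=S(s;\tau;\vec l;\varepsilon;\vec l\,),\\
S(\con{skip}(s);\tau;x,\vec k;\vec m;\vec l\,)&=S(s;\tau;\vec k;\vec m;\vec l\,),\\
S(\con{take}(s);\tau;x,\vec k;\vec m;\vec l\,)&=S(s;\tau;\vec l;x,\vec m;\vec l\,),\\
S(\nil;\tau;\vec k;\vec m;\vec l\,)&=\tau(\vec m).
\end{align*}
Here $\varepsilon$ is the empty sequence, $y$ and $\mathbf Y$ are new, and
$\forall\mathbf Y$ binds the finitely many members of $\mathbf Y$ that occur. When
no equation applies, the value is $\bot$. Which equation applies depends only on
the first argument and the lengths of the sequences. Consequently $E$ and $S$
commute with substitution for individual variables, and with substitution of an
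operator for a sequence $\mathbf Y$.

For a closed term $l$, let $\ent(l)$ be the empty sequence if $l$ is a constant,
and $x,\ent(k)$ if $l=x\cdot k$. By simultaneous recursion on closed terms $t$,
define an operator $t^\natural$ and a pure sentence $t^*$:
\begin{align*}
p^\natural(\vec l\,)&=p(\vec l\,)\quad\text{for a constant }p,\\
\con{clo}(c,e)^\natural(\vec l\,)&=E(c;\ent(e)^\natural;\vec l\,),\\
\con{run}(s,u,k,m)^\natural(\vec l\,)&=S(s;u^\natural;\ent(k);\ent(m);\vec l\,),\\
\con{fix}(u,x)^\natural(\vec l\,)&=u^\natural(x,\vec l\,),\\
\con{const}(u)^\natural(\vec l\,)&=u^*,\\
(u\cdot l)^*&=u^\natural(\ent(l)).
\end{align*}
In the second line, $\natural$ is applied to each entry. In all remaining cases
the value is $\bot$. Every recursive call is on a proper subterm.

Consider the Kripke model whose worlds are the finite sets $\Gamma$ of pure
sentences, ordered by inclusion. Its domain at every world is the algebra of
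closed terms, and $\Gamma$ forces an atom $A$ iff $\Gamma\vdash A^*$. We check that
every closed instance of (N1)--(N10) is forced everywhere.
\begin{itemize}
\item In (N4)--(N10), the two sides are atoms with the same reading.
\item In (N1), the right side has the form $A_1\supset A_2$, and the left side
reads $A_1^*\to A_2^*$. The deduction theorem applies.
\item In (N2), the left side reads $\forall y\,\psi$, and the instance of the right
side at $x$ reads $\psi[x/y]$. A finite $\Gamma$ proves the former iff it proves
all the latter, since $x$ may be a new name.
\item In (N3), the left side reads $\forall\mathbf Y\psi$, and the instance of the
right side at $u$ reads $\psi[u^\natural/\mathbf Y]$. The former implies the latter
by comprehension. Conversely, take for $u$ a new constant. Then $u^\natural$
consists of new letters, on which we may generalise.
\end{itemize}
By soundness for Kripke models, $\bN\vdash_O A$ implies $\vdash A^*$.

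Finally, suppose $\supp^0_\bN\varphi$. Write
$\varphi^\circ=\psi[\vec p/\vec X,\vec s/\vec x]$, with $\psi$ simple and $\vec p$
letters. By Lemmas~\ref{lem:collapse} and~\ref{lem:flat}, $\bN$ derives
$\con{clo}(\code\psi,[\vec p\,])\cdot[\vec s\,]$. Hence
$\vdash E(\code\psi;\vec p^{\,\natural};\vec s\,)$. By induction on $\psi$, this
sentence is $\varphi^\circ$, up to vacuous quantifiers and the names of bound
variables. So $\vdash\varphi$.
\end{proof}

\subsection*{A base in which the hierarchy is ramified analysis}

Let $\mathfrak M$ be the structure with domain $\omega$ in which $\mathrm{holds}$
is true of $1$ alone, the constants $\nil$ and $\con{le}$ denote $0$, and
\[
m\cdot n=\begin{cases}
m+1&\text{if }n=0,\\
0&\text{if }m<n,\\
1&\text{if }0<n\leq m.
\end{cases}
\]
The term $\con{le}(m,n)$ has the value $0\cdot(m\cdot(n+1))$, so it holds exactly
when $m\leq n$. We write $x\preceq y$ for $\con{le}(x,y)$, and $x\approx y$ for
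the conjunction of $x\preceq y$ and $y\preceq x$. The numerals $\overline0=\nil$
and $\overline{n+1}=\overline n\cdot\nil$ denote all the elements.

Put $\mathbf f=\forall u\,u$. With $\mathbf f$ as falsum and the classical
definitions of $\lor$ and $\exists$, first-order statements can be written as
clauses. The base $\bZ$ consists of
\[
\forall u\,\bigl(((u\supset\mathbf f)\supset\mathbf f)\supset u\bigr)
\tag{Stab}
\]
and finitely many clauses, all true in $\mathfrak M$, which say the following.
\begin{itemize}
\item The relation $\preceq$ is a total preorder with a least element. Up to
$\approx$, every element has an immediate successor, and every element that is not
least has an immediate predecessor.
\item Up to $\approx$, the symbols $\nil$, $\con{le}$, $\cdot$ and $\mathrm{holds}$
satisfy fixed first-order definitions from $\preceq$ of their interpretations in
$\mathfrak M$.
\end{itemize}
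A \emph{valuation} $v$ expands $\mathfrak M$ by values for the remaining
constants. We write $v\models\bB$ if the clauses of $\bB$ are classically true
under $v$.

\begin{lemma}
\label{lem:Zatoms}
Let $\bB\ext\bZ$ and let $A$ be an atom. Then $\bB\vdash_O A$ iff $A$ holds under
every $v\models\bB$.
\end{lemma}

\begin{proof}
From left to right this is soundness. For the converse, (Stab) yields
$((F\supset\mathbf f)\supset\mathbf f)\supset F$ for every clause $F$, by
induction on $F$. A classical natural deduction therefore becomes an
intuitionistic one from $\bB$ when falsum is replaced by $\mathbf f$. So if
$\bB\not\vdash_O A$, some classical structure satisfies $\bB$ and falsifies $A$.

In that structure $\mathbf f$ is false, so the clauses of $\bZ$ have their intended
meaning. Hence $\approx$ is a congruence. The quotient is a discrete linear order
with a first element and no last. The theory of such orders is complete, so the
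quotient, with its defined symbols, is elementarily equivalent to $\mathfrak M$.
That the remaining constants of $\bB$ and $A$ have values making $\bB$ true and
$A$ false is a first-order statement. It is therefore true in $\mathfrak M$.
\end{proof}

Let $\mathsf R_0$ consist of the relations
$\{\vec n:m(\vec n)\text{ holds in }\mathfrak M\}$, for all $m\in\omega$ and all
arities. Let $\mathsf R_{\alpha+1}$ consist of the relations definable with
parameters in the classical second-order structure $(\omega,\mathsf R_\alpha)$.
Take unions at limits.

\begin{lemma}
\label{lem:R}
$\mathsf R_{2+\alpha}=\mathsf A_\alpha$ for every $\alpha$. Hence
$\mathsf R_{\alpha+1}\neq\mathsf R_\alpha$ for every $\alpha<\beta_0$.
\end{lemma}

\begin{proof}
The order belongs to $\mathsf R_0$, and the members of $\mathsf R_0$ of each arity
are uniformly definable from it. So $\mathsf R_1$ consists of the first-order
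definable relations of $(\omega,\leq)$.

The theory of that structure is decidable. Quantifiers over $\mathsf R_1$ can
therefore be replaced by numerical quantifiers over definitions, and
$\mathsf R_2\subseteq\mathsf A_0$. Conversely, $\mathsf R_1$ contains all finite
relations. Addition and multiplication can thus be defined over $\mathsf R_1$ by
asserting the existence of a table of their recursions. So
$\mathsf R_2=\mathsf A_0$, and thereafter the two hierarchies obey the same
definition. If $\mathsf R_{\alpha+1}=\mathsf R_\alpha$, the hierarchy is constant
from $\alpha$ on. Then $\mathsf A_{\alpha+1}=\mathsf A_\alpha$, so
$\alpha\geq\beta_0$.
\end{proof}

A valuation $v$ interprets each name $t$ as a number $t^v$. It interprets each
$P\in K_\alpha$ as a relation $P^v\in\mathsf R_\alpha$, by recursion. An atomic
predicate $t$ denotes $\{\vec n:t^v(\vec n)\text{ holds}\}$. The predicate
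$\delta^\gamma\vec x.\varphi$ denotes the relation that $\varphi$ defines in
$(\omega,\mathsf R_\gamma)$ under $v$. We write $v\models_\alpha\varphi$ for
classical truth in $(\omega,\mathsf R_\alpha)$ under this interpretation.

Three observations will be used. First, every member of $\mathsf R_\alpha$ is $P^v$
for some $P\in K_\alpha$. This follows by induction, using numerals for numerical
parameters. So, under any $v$, all quantifiers may be read substitutionally.
Second, the truth of a sentence depends on the values of only finitely many
constants, since each definition mentions finitely many earlier ones. Third, by
adding to a base the atoms $c\preceq\overline{v(c)}$ and
$\overline{v(c)}\preceq c$, we can require its valuations to agree with $v$ on any
finitely many constants $c$. When these include the constants on which a sentence
or atom depends, we say that it has been \emph{pinned to $v$}.

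\begin{lemma}[Support in $\bZ$]
\label{lem:Z}
Let $\bB\ext\bZ$ and let $\varphi$ be a sentence over $K_\alpha$. Then
\[
\supp^\alpha_\bB\varphi\qquad\text{iff}\qquad
v\models_\alpha\varphi\ \text{ for every }v\models\bB .
\]
\end{lemma}

\begin{proof}
By induction on $\alpha$ and then on $\varphi$, for all $\bB$ at once. The case
(At) is Lemma~\ref{lem:Zatoms}, and (Def) is the outer induction hypothesis.
Conjunction is immediate, and so are the universal quantifiers, by the first
observation.

\medskip
\noindent\textbf{Case $\psi\to\chi$.} Suppose the implication is true under every
$v\models\bB$. If $\bC\ext\bB$ supports $\psi$, then every $v\models\bC$ satisfies
$\psi$, and hence $\chi$. So $\bC$ supports $\chi$.

Conversely, suppose $\bB$ supports the implication. Let $v\models\bB$ and
$v\models_\alpha\psi$. Extend $\bB$ to $\bC$ by pinning $\psi$ to $v$. Then $\bC$
supports $\psi$, and hence $\chi$. Since $v\models\bC$, we have
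$v\models_\alpha\chi$.

The same argument, with an atom $A$ in place of $\chi$, shows that for
$\bC\ext\bZ$,
\[
\psi\supp^\alpha_\bC A\quad\text{iff}\quad
A\text{ holds under every }v\models\bC\text{ with }v\models_\alpha\psi.
\tag{$*$}
\]

\medskip
\noindent\textbf{Case (Elim).} A valuation satisfies $\varphi$ iff it satisfies
some case of $\varphi$. Suppose every $v\models\bB$ satisfies $\varphi$. Let
$\bC\ext\bB$, with $\chi\supp^\alpha_\bC A$ for every case $\chi$. By $(*)$, $A$
holds under every $v\models\bC$. So $\bC\vdash_O A$, as required.

Conversely, suppose some $v\models\bB$ falsifies $\varphi$. Extend $\bB$ to $\bC$
by pinning $\varphi$ to $v$. No valuation satisfying $\bC$ satisfies a case $\chi$
of $\varphi$. So $(*)$ gives $\chi\supp^\alpha_\bC\nil$ for every case. But
$v\models\bC$ and $\nil$ does not hold, so $\bC\not\vdash_O\nil$. Hence $\bB$ does
not support $\varphi$.
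\end{proof}

\subsection*{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), let $\varphi$ be pure and valid at $\alpha$. Then
$\supp^\alpha_\bN\varphi$. Stage $0$ is closed over $\bN$ by
Lemma~\ref{lem:collapse}, so Lemma~\ref{lem:stable}(ii) gives
$\supp^0_\bN\varphi$. Lemma~\ref{lem:faithful} gives $\vdash\varphi$.

Proposition~\ref{prop:reduce} and Lemma~\ref{lem:stable} give (iii), and show that
every provable sentence is valid at every $\alpha\geq\beta_0$.

Finally, let $\alpha<\beta_0$. By Lemma~\ref{lem:R}, some relation definable with
parameters in $(\omega,\mathsf R_\alpha)$ lies outside $\mathsf R_\alpha$. Replace
the parameters by variables. The universal closure of the corresponding
comprehension axiom is a theorem of $\SOL$ that is false in
$(\omega,\mathsf R_\alpha)$. By Lemma~\ref{lem:Z}, $\bZ$ does not support it at
$\alpha$.
\end{proof}

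Erasing individuals and applying $(-)^\circ$ turns a proof in $\SOL$ into a proof
in Girard's System~F. The theorem therefore has the following special case.

\begin{corollary}
A sentence built from nullary letters and variables by $\to$ and $\forall$ is
valid at $\beta_0$ iff it is an inhabited type of System~F.
\end{corollary}

\begin{remark}[Smaller classes of bases]
The proof of Theorem~\ref{thm:main} never adds anything to a base except atoms.
The theorem therefore holds for every decidable class of bases that is closed
under adding atoms and contains $\bN$ and $\bZ$. The base $\bZ$ is needed only for
the lower bound. Each half of a clause of $\bN$ can be written as a natural
deduction rule on atoms that at most discharges an atom or binds an eigenvariable.
So soundness and completeness at $\beta_0$ hold also for finite sets of schematic
rules of Sandqvist's level two, when eigenvariables are allowed.
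\end{remark}

\section{Support in a Fixed Base}
\label{sec:local}

We now ask when support is search. Extend the encoding of~\cite{SiS} as follows.
Variables of both kinds become variables of the clausal language, and an atomic
formula becomes the term written in the same way. The signs $\to,\land,\forall$
become $\supset,\cand,\forall$. For the others, with $u$ new,
\begin{gather*}
\enc\bot=\forall u\,u,\qquad
\enc{\exists\xi\,\varphi}=\forall u\,\bigl(\forall\xi\,(\enc\varphi\supset u)\supset u\bigr),\\
\enc{\varphi\lor\psi}=\forall u\,\bigl(((\enc\varphi\supset u)\cand(\enc\psi\supset u))\supset u\bigr).
\end{gather*}

\begin{theorem}
\label{thm:search}
Let $\varphi$ be a pure sentence. If $\alpha=0$ or $\bB\ext\bN$, then
\[
\supp^\alpha_\bB\varphi\qquad\text{iff}\qquad\bB\vdash_O\enc\varphi .
\]
Moreover, $\vdash\varphi$ iff $\bN\vdash_O\enc\varphi$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:clauses} and induction, $\val\psi_0=\val{\enc\psi}$ for every
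sentence $\psi$ over $K_0$. This is Gheorghiu's theorem in the present language,
and it settles the case $\alpha=0$. In extensions of $\bN$ all stages agree with
stage $0$, by Lemmas~\ref{lem:collapse} and~\ref{lem:stable}(ii). Finally,
$\vdash\varphi$ iff $\supp^0_\bN\varphi$, by Lemmas~\ref{lem:stable}(iii)
and~\ref{lem:faithful}.
\end{proof}

In $\bZ$ matters are very different. By Lemmas~\ref{lem:R} and~\ref{lem:Z}, a
sentence about $\preceq$ is supported there at $\beta_0$ just when it is true in
ramified analysis. One might suspect that our choice of ($\forall_2$) is what
prevents support from being search. The next theorem assumes no clause at all for
the predicate quantifiers.

\begin{theorem}
\label{thm:nogo}
Let $\supp'$ be a relation between bases and pure sentences that is preserved
under extension of the base. Suppose it satisfies the clauses of
Figure~\ref{fig:support} for atomic sentences, connectives and individual
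quantifiers. Suppose also that every sentence provable in $\SOL$ is supported in
every base. Then $T=\{\varphi:\ \supp'_\bZ\varphi\}$ is not hyperarithmetical. In
particular, it is not recursively enumerable.
\end{theorem}

\begin{proof}
The set $T$ is closed under deduction in $\SOL$. On first-order sentences $\supp'$
coincides with $\supp^0$. So by Lemma~\ref{lem:Z}, $T$ omits $\bot$ and contains
the first-order truths about $\preceq$. Call an extension of $\bZ$
\emph{consistent} if some valuation satisfies it.

We claim that $\varphi\in T$ if every consistent extension of $\bZ$ has a
consistent extension supporting $\varphi$. Since
$\vdash\varphi\lor\varphi\to\varphi$, it suffices to verify (Elim) for
$\varphi\lor\varphi$. Let $\bC\ext\bZ$ with $\varphi\supp'_\bC A$, and suppose
$\bC\not\vdash_O A$. By Lemma~\ref{lem:Zatoms}, some $v\models\bC$ falsifies $A$.
Pin $A$ to $v$, and extend the resulting base to a consistent $\bD$ supporting
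$\varphi$. Then $\bD\vdash_O A$, although $A$ is false under the valuations
satisfying $\bD$. This contradiction proves the claim.

Let $\nu_n(x)$ be a first-order formula in $\preceq$ that defines $n$. Suppose
$\forall x\,(\nu_n(x)\to\psi)\in T$ for every $n$, and let $t$ be a name. Given
$\bC\ext\bZ$ and $v\models\bC$, pin the constants of $t$ to $v$. The resulting
base is consistent and supports $\nu_n(t)$ for $n=t^v$. Hence it supports
$\psi[t/x]$. By the claim, $\psi[t/x]\in T$. So $\forall x\,\psi\in T$ by
($\forall_1$). Thus $T$ is closed under an $\omega$-rule, for any choice of the
formulae $\nu_n$.

Classical second-order arithmetic $\mathsf Z_2$ has the usual interpretation in
$\SOL$ together with the first-order theory of $\preceq$. One reads equality as
$\approx$, uses Dedekind's definitions of number, sum and product, and applies the
G\"odel--Gentzen negative translation. The negative translation of $\nu_n$ still
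defines $n$. So the sentences whose interpretations lie in $T$ form a consistent
extension of $\mathsf Z_2$ closed under the $\omega$-rule.

Grzegorczyk, Mostowski and Ryll-Nardzewski~\cite{GMR} proved that every
hyperarithmetical set $H$ is represented in $\mathsf Z_2$ with the $\omega$-rule.
That is, for some formula $\vartheta$, this system proves $\vartheta(n)$ when
$n\in H$ and $\neg\vartheta(n)$ when $n\notin H$. Hence every hyperarithmetical
set is many-one reducible to $T$. If $T$ were hyperarithmetical, its Turing jump
would be reducible to it, which is impossible.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We close with three comments.

The first concerns what has been justified. Impredicative second-order logic has a
well-founded explanation in terms of atomic rules, and that explanation validates
exactly the logic. Each definition quantifies only over predicates explained
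before it. Comprehension is a consequence of having iterated long enough. The
impredicativity now lies in the length of the iteration: $\beta_0$ is far beyond
the recursive ordinals, and our argument for it is set-theoretic. So the theorem
is not a predicative justification of analysis. It measures how far one must go
for a justification of this form to succeed.

The second concerns search. For the bases considered here, Theorem~\ref{thm:nogo}
shows that three things cannot be had together: the first-order clauses, full
comprehension, and a search procedure for support in every base. Stage $0$ gives
up comprehension. Stage $\beta_0$ gives up search in some bases, but keeps it for
validity. One can also keep all three by admitting only the extensions of $\bN$.
Comprehension is then a condition on what counts as a base, and the semantics no
longer explains it.

The third concerns the limits of the argument. Term structure in atoms is what
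allows $\bN$ to be finite. The finite programs of~\cite{SiS} have unstructured
atoms, and over them one can form the same hierarchy for second-order
propositional logic. The proof of Proposition~\ref{prop:reduce} shows that it is
sound at $\beta_0$. We do not know whether it is complete, nor whether it closes
earlier, since our lower bound uses individual quantifiers. We also leave open the
extension to higher types, where the hierarchy would have to close at all types
together.

\end{document}
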